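\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\dw}{{\downarrow}}
\newcommand{\Dw}{{\Downarrow}}
\newcommand{\Reach}{\operatorname{Reach}}

\title{A Dichotomy for Rational Information Flow Properties\\
of Petri Net Coverability Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
B\'erard and Mullins introduced rational information flow properties
(RIFPs), whose observers are finite transducers, and asked for which
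infinite systems Mantel's Basic Security Predicates (BSPs) can be
verified. We answer this question for classes of labelled Petri nets
that are effectively closed under rational observation. Nets have trace
or coverability semantics, and may be nondeterministic and have silent
transitions. We prove that for each single language $L$ of such a net,
the RIFPs of $L$ are decidable if and only if $L$ is regular. When $L$ is
not regular, the inclusion $\Obs_1(L)\subseteq\Obs_2(L)$ is undecidable
for given nondeterministic transducers $\Obs_1,\Obs_2$, and so are
opacity and each of the fourteen BSPs on the prefix-closed rational
images of $L$. The main step is a characterization of the regular
languages among Petri net coverability languages by two pumping
conditions.

\keywords{Information flow, Security predicates, Opacity, Petri nets,
Rational transducers, Regularity, Undecidability.}
\end{abstract}

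\section{Introduction}

\paragraph{Motivations.}
A system leaks information when the visible part of a run lets an
observer draw conclusions about its secret part. B\'erard and
Mullins~\cite{BM} gave a common form to many trace-based definitions of
this notion. A \emph{rational information flow property} (RIFP) of a
language $L$ is an inclusion between two languages built from $L$ by
finite transducers, unions and intersections. Examples are
opacity~\cite{BKMR} with regular secrets and rational observers,
intransitive non-interference, anonymity, and Mantel's Basic Security
Predicates (BSPs)~\cite{Mantel}. All RIFPs can be verified on any family
of languages that is effectively closed under these three operations and
has decidable inclusion. The criterion is applied in~\cite{BM} to the
regular languages, and that paper ends by asking which infinite systems
have a decidable verification problem for BSPs.

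Petri nets are the natural candidates. Their languages have all the
required closure properties, and some security properties are decidable
for unbounded nets with distinct labels~\cite{BDG,BD}. Inclusion is
undecidable for labelled nets in general, even with one unbounded
place~\cite{HMT}, and so are BSPs~\cite{DR}. Such results concern whole
classes, within which the reduction is free to build the net it needs.
They leave open whether some other family of nets, with a milder form of
non-regular behaviour, satisfies the criterion.

\paragraph{Contributions.}
We show that there is no such family, for trace or coverability
semantics. Let $L$ be the language of an arbitrary labelled net under one
of these semantics. If $L$ is not regular, then it is undecidable whether
$\Obs_1(L)\subseteq\Obs_2(L)$ for two given rational relations. Opacity
and each of the fourteen BSPs are then undecidable as well, on the
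prefix-closed rational images of $L$ (Theorem~\ref{th:dichotomy}).
Hence a class of nets effectively closed under rational observation has a
decidable verification problem for one of these properties exactly when
all its languages are regular (Corollary~\ref{cor:classes}).

The difficulty is that the net is given, and that a transducer has access
to its language only. The effect of an unbounded place on one run can be
masked by other runs with the same label. Indeed, regularity of labelled
nets is itself undecidable~\cite{JEM}. We introduce two pumping
conditions, and call a language \emph{steady} when it satisfies both. The
failure of either condition yields undecidability by a short reduction.
Our main technical result is that every steady coverability language is
regular (Theorem~\ref{th:regular}). Its proof combines a topological study
of the quotients of the language with an induction on the number of
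counters and on the dimension of the sets of reachable configurations.

\paragraph{Outline.}
Section~\ref{sec:results} gives the definitions and states the results.
Section~\ref{sec:undec} proves undecidability for languages that are not
steady. Section~\ref{sec:additive} develops the tools used in
Section~\ref{sec:regular} to prove the regularity theorem. Earlier work is
discussed in Section~\ref{sec:relw}, and Section~\ref{sec:conc} concludes.

\section{Rational observation of Petri nets}\label{sec:results}

\subsection{Transducers and nets}

Alphabets are finite, $\eps$ is the empty word, and $\pi_B$ is the
projection erasing the letters outside $B$. For a language
$M\subseteq A^*$ and words $x,y$, we write
$x^{-1}My^{-1}=\{w\mid xwy\in M\}$. A sequence of sets converges
\emph{pointwise} to $M$ if each element of $M$ belongs to all but finitely
many of them, and each other element belongs to only finitely many.

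Following~\cite{BM}, a \emph{rational observer} $\Obs$ is a relation
realized by a finite transducer, which need not be functional. Rational
relations are effectively closed under union and
composition~\cite{Berstel}. We call $\Obs(L)$ a \emph{rational image} of
$L$. An \emph{RIFP} of $L$ is an inclusion between two expressions built
from $L$ with rational observers, unions and intersections.

A \emph{labelled Petri net} has a finite set $P$ of places and finitely
many transitions. Each transition has two vectors
$\mathit{pre},\mathit{post}\in\N^P$ and a label in $A\cup\{\eps\}$, and
leads from any marking $u\geq\mathit{pre}$ to
$u-\mathit{pre}+\mathit{post}$. The net also has an initial marking and an
upward closed set of final markings, given by its minimal elements. Its
language consists of the labels of the firing sequences from the initial
marking to a final one. We call these coverability languages \emph{net
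languages}. Trace languages are the case where all markings are final.

\subsection{Steady languages}

\begin{definition}[Steadiness]
A set $\cF$ of languages over $A$ is \emph{steady} if it satisfies the two
conditions below. A language $L$ is steady if $\{L\}$ is.
\begin{description}
\item[(S1)] For every regular $R\subseteq A^*$ there is $b\geq1$ such
that, for all $M\in\cF$ and $x,y\in A^*$: if $xzy\in M$ for some $z\in R$,
then $xzy\in M$ for some $z\in R$ with $|z|\leq b$.
\item[(S2)] For every $v\in A^*$ there is $b\geq1$ such that, for all
$M\in\cF$, $x,y\in A^*$ and $n\geq b$: if $xv^ny\in M$, then
$xv^{n+i}y\in M$ for some $i$ with $1\leq i\leq b$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:closure}
If $\cF$ is steady, then so are the following sets:
\begin{enumerate}
\item the quotients $x^{-1}My^{-1}$ of members of $\cF$,
\item the arbitrary unions of members of $\cF$,
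\item the pointwise limits of sequences in $\cF$,
\item the languages $M\cap K$ with $M\in\cF$, for a fixed regular $K$.
\end{enumerate}
In particular, every regular language is steady.
\end{lemma}

\begin{proof}
In the first three cases the bounds $b$ are unchanged. For limits, note
that there are finitely many candidates for the short word $z$ or for the
number $i$, so one of them serves infinitely many terms of the sequence.

In the last case, (S1) for $R$ follows from (S1) for the finitely many
regular languages $R\cap x^{-1}Ky^{-1}$. For (S2), choose $p\geq1$ such
that $v^p$ is idempotent in the syntactic monoid of $K$. If $b$ is a bound
for $v^p$ in $\cF$, then $pb$ is a bound for $v$ after intersection with
$K$. The final claim is the case $\cF=\{A^*\}$.\qed
\end{proof}

\begin{theorem}\label{th:regular}
A net language is regular if and only if it is steady.
\end{theorem}

\begin{example}[A masked counter]
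Consider the following variant of Goldstine's language:
\[
G=\{a^{n_1}d\,a^{n_2}d\cdots a^{n_k}d \mid n_i<i \text{ for some } i\}.
\]
A net accepts $G$ by adding a token for each $d$, guessing a block, and
removing a token for each $a$ of that block. No pattern
$w_1^*\cdots w_m^*$ shows that $G$ is not regular, because the intersection
of $G$ with any such set is regular. Indeed, a word of the pattern with
sufficiently many $d$'s has a short block at a late position, and the
words of $G$ with a bounded number of $d$'s form a regular set. However,
(S2) fails for $v=a$, since $(a^kd)^{k-1}a^nd\in G$ if and only if $n<k$.
It is thus essential that the contexts $x,y$ in the definition are
arbitrary.
\end{example}

\subsection{The dichotomy}

In the next statement, the language $L$ is fixed and is not part of the
input.

\begin{theorem}\label{th:dichotomy}
Let $L$ be a net language. Each of the following problems is decidable if
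$L$ is regular, and undecidable otherwise.
\begin{enumerate}
\item Given an RIFP, does $L$ satisfy it?
\item Given rational observers $\Obs_1,\Obs_2$, is
$\Obs_1(L)\subseteq\Obs_2(L)$? The same holds for equality.
\item For any fixed one of the fourteen BSPs: given a rational observer
$\Obs$ such that $\Obs(L)$ is prefix-closed, a partition of its output
alphabet and the parameters of the predicate, does $\Obs(L)$ satisfy the
predicate?
\item Given such an observer $\Obs$, a regular set $K$ and a projection
$\pi_V$, is the secret $K\cap\Obs(L)$ opaque in $\Obs(L)$ for $\pi_V$?
\end{enumerate}
\end{theorem}

\begin{proof}
The regular case is proved in~\cite{BM}. If $L$ is not regular, then it is
not steady by Theorem~\ref{th:regular}, and Propositions~\ref{prop:incl}
and~\ref{prop:bsp} below apply.\qed
\end{proof}

A class of nets is \emph{effectively closed under rational observation} if
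some algorithm, given a net of the class with language $L$ and a
transducer $\Obs$, returns a net of the class with language $\Obs(L)$.

\begin{corollary}\label{cor:classes}
Let $\mathcal{C}$ be a class of nets effectively closed under rational
observation. Each of inclusion, equality, RIFP verification, opacity of
regular secrets for projections, and the fourteen BSPs is decidable on
$\mathcal{C}$ if and only if every net of $\mathcal{C}$ has a regular
language.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{th:dichotomy}. Conversely, it is
decidable whether a labelled net with silent transitions and a finite
automaton have the same traces~\cite{JEM}. For a net language
$L\subseteq A^*$ and a new letter $\$$, the language $A^*\cup L\$$ is
effectively the trace language of a net. If $L$ is regular, an automaton
for $L$ can therefore be found by enumeration.\qed
\end{proof}

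\section{Undecidability for languages that are not steady}\label{sec:undec}

In this section $L\subseteq A^*$ is any language that is not steady. In
particular, $L$ is not empty.

\subsection{Inclusion between observations}

We use the following form of Krob's theorem~\cite{Krob,ABK}: given a
finite automaton whose transitions carry weights in $\{-1,0,1\}$, it is
undecidable whether every word labels an accepting path of total weight at
most $0$.

\begin{proposition}\label{prop:incl}
Given rational observers $\Obs_1$ and $\Obs_2$, it is undecidable whether
$\Obs_1(L)\subseteq\Obs_2(L)$, and whether $\Obs_1(L)=\Obs_2(L)$.
\end{proposition}

\begin{proof}
Let $\#$ and $g$ be new letters. If (S1) fails for $R$, put $\sigma=-1$ and
\[ H=\{x\#g^{|z|}\#y \mid z\in R,\ xzy\in L\}. \]
Otherwise (S2) fails for some $v$, and we put $\sigma=1$ and
\[ H=\{x\#g^{n}\#y \mid xv^ny\in L\}. \]
In both cases $H$ is a rational image of $L$, and for every $k$ there are
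$x,y\in A^*$ and $n\geq k$ such that
\begin{equation}\label{eq:gap}
x\#g^n\#y\in H \quad\text{and}\quad
x\#g^{n+\sigma i}\#y\notin H \ \text{ for } 1\leq i\leq k .
\end{equation}

Take a weighted automaton as above, over a new alphabet $B$. Next to each
transition of weight $-1$, add a copy of weight $0$. A word that had an
accepting path of weight at most $0$ now has one of weight exactly $0$.
For any other word $w$, all accepting paths have weight between $1$ and
$|w|$. Define
\begin{align*}
T_1&=\{(x\#g^{m+|w|}\#y,\ x\#g^mw\#y)\},\\
T_2&=\{(x\#g^{m+|w|+\sigma i}\#y,\ x\#g^mw\#y) \mid
 w \text{ has an accepting path of weight } i\},
\end{align*}
where $x,y\in A^*$, $m\in\N$ and $w\in B^*$. Both relations are rational.
For $T_2$, the transducer simulates the automaton on its output, and reads
$1+\sigma j\in\{0,1,2\}$ letters $g$ on a transition of weight $j$.

If every word has an accepting path of weight $0$, then
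$T_1\subseteq T_2$, hence $T_1(H)\subseteq T_2(H)$. If some word $w$ has
none, take $x,y,n$ from~\eqref{eq:gap} with $k=|w|$. Then
$x\#g^{n-|w|}w\#y$ belongs to $T_1(H)$ and not to $T_2(H)$. So inclusion is
undecidable. Finally, $\Obs_1(L)\subseteq\Obs_2(L)$ is equivalent to
$(\Obs_1\cup\Obs_2)(L)=\Obs_2(L)$.\qed
\end{proof}

\subsection{Basic Security Predicates and opacity}

BSPs refer to a partition of the alphabet into visible, confidential and
internal events $V$, $C$ and $N$, see~\cite{Mantel,DHRS,BM}. We only need
the case $N=\emptyset$. For a language $M$, the fourteen predicates then
read as follows, where $c\in C$ and $w_2\in V^*$.
\begin{itemize}
\item Removal (\textsf{SR}, \textsf{R}): $\pi_V(M)\subseteq M$.
\item Deletion (\textsf{SD}, \textsf{D}, \textsf{BSD}): $w_1cw_2\in M$
implies $w_1w_2\in M$.
\item Insertion (\textsf{SI}, \textsf{I}, \textsf{BSI}): $w_1w_2\in M$
implies $w_1cw_2\in M$.
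\item Forward correctable deletion and insertion (\textsf{FCD},
\textsf{FCI}), with parameters $V'=V$, $C'=C$, $N'=\emptyset$: the two
previous conditions for $w_2\neq\eps$.
\item Admissible insertion (\textsf{SIA}, \textsf{IA}, \textsf{BSIA},
\textsf{FCIA}), with a subalphabet $X$ as parameter: the four insertion
predicates, with the extra premise that $w_3c\in M$ for some $w_3$ with
$\pi_X(w_3)=\pi_X(w_1)$.
\end{itemize}
A secret $\varphi\subseteq M$ is \emph{opaque} in $M$ for $\pi_V$ if
$\pi_V(\varphi)\subseteq\pi_V(M\setminus\varphi)$. Reductions from
inclusion to these properties are known~\cite{DR,TLSG}. We give one that
treats all of them at once and stays among the rational images of $L$.

\begin{proposition}\label{prop:bsp}
Each of the fourteen BSPs, and opacity of regular secrets for projections,
is undecidable on the prefix-closed rational images of $L$.
\end{proposition}

\begin{proof}
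Let $L_1,L_2\subseteq B^*$ be rational images of $L$. With new letters
$\$$ and $c$, put $V=B\cup\{\$\}$, $C=\{c\}$ and $K_i=B^*\cup L_i\$$. Let
$K$ be the set of words over $V\cup C$ that start with $c$, and let
\[ M=\bigl(\pi_V^{-1}(K_1)\cap K\bigr)\cup
     \bigl(\pi_V^{-1}(K_2)\setminus K\bigr). \]
This language is prefix-closed. It is effectively a rational image of $L$,
since $L\neq\emptyset$.

All the operations in the predicates preserve the projection on $V$.
Removal and deletion never move a word into $K$, and they turn $cw$ into
$w$ for $w\in V^*$. These predicates thus hold if and only if
$K_1\subseteq K_2$. Insertion never moves a word out of $K$, and it turns
$w\in V^*$ into $cw$, so the insertion predicates hold if and only if
$K_2\subseteq K_1$. The restriction $w_2\neq\eps$ changes nothing, as
$\eps\in K_1\cap K_2$. The admissibility premise always holds with
$w_3=w_1$. The secret $M\cap K$ is opaque for $\pi_V$ if and only if
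$K_1\subseteq K_2$. Since $K_i\subseteq K_j$ is equivalent to
$L_i\subseteq L_j$, Proposition~\ref{prop:incl} concludes.\qed
\end{proof}

\section{Additive systems and their limits}\label{sec:additive}

The proof of Theorem~\ref{th:regular} takes limits of nets and restricts
their steps. We work in a model that is closed under both operations.

\subsection{Additive systems}

\begin{definition}[Additive system]
An \emph{additive system} $S$ over $A$ has a finite set $\cJ$ of counters
and a finite set of states, each state $q$ having a set
$J_q\subseteq\cJ$. A \emph{configuration} is a pair $c=(q,u)$ with
$u\in\N^{J_q}$, and its translate by $e\in\N^{\cJ}$ is
$c+e=(q,u+e|_{J_q})$. The system has a relation $\step{a}$ on
configurations for each $a\in A$, and a set $F$ of final configurations,
such that for all $e$:
\begin{itemize}
\item $(q,u)\step{a}(q',u')$ implies $J_{q'}\subseteq J_q$,
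\item $c\step{a}c'$ implies $c+e\step{a}c'+e$, and $c\in F$ implies
$c+e\in F$.
\end{itemize}
The \emph{dimension} of $S$ is the largest size of a set $J_q$.
\end{definition}

The steps need not be finitely branching or computable. The product of an
additive system with a finite automaton is an additive system of the same
dimension.

For a set $D$ of configurations, $Dw$ is the set reached from $D$ by
reading $w$. We put $\Reach(D)=\bigcup_w Dw$ and
$L(D)=\{w\mid Dw\cap F\neq\emptyset\}$, so that $L(Dw)=w^{-1}L(D)$. We
write $c\leq c'$ if $c'$ is a translate of $c$, and $\dw D$ for the
downward closure of $D$. Then $L(D)=L(\dw D)$.

A \emph{collection} $\cD$ is a set of sets of configurations. It is
\emph{forward closed} if $D\in\cD$ implies $Da\in\cD$ for all $a\in A$. It
is \emph{steady} if $\{L(D)\mid D\in\cD\}$ is steady. We shall prove:

\begin{theorem}\label{th:finite}
If $\cD$ is a steady collection in an additive system, then
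$\{L(D)\mid D\in\cD\}$ is finite.
\end{theorem}

This implies Theorem~\ref{th:regular}. A net is an additive system with
one state: $c\step{a}c'$ holds if a firing sequence with label $a$ leads
from $c$ to $c'$, and $F$ contains the markings from which a silent
sequence leads to a final marking. Its language is $L(D_0)$, where $D_0$
contains the initial marking only. If this language is steady, then so is
the collection $\{D_0w\mid w\in A^*\}$, by Lemma~\ref{lem:closure}. The
language then has finitely many left quotients.

Put $D\sqsubseteq D'$ if $\dw D\subseteq\dw D'$. By Dickson's lemma, there
are countably many downward closed sets, and they form no infinite
strictly decreasing chain. We use two further classical facts.
\begin{description}
\item[(W1)] The relation $\sqsubseteq$ is a well-quasi-order.
\item[(W2)] For any collection $\cD$, every infinite sequence of
$\sqsubseteq$-upward closed subsets of $\cD$ has an infinite subsequence
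that is decreasing for inclusion.
\end{description}
They hold because a finite disjoint union of sets $\N^J$ is
better-quasi-ordered, and the subsets of a better-quasi-order are again
better-quasi-ordered by domination~\cite{NW,Milner}. This is applied once
for (W1), and twice, followed by complementation, for (W2).

\subsection{Rank}

\begin{definition}[Rank]
A collection $\cE$ has \emph{rank at most $r$} if there are a number $h$
and finitely many pairs $(q,W)$, with $W$ a subspace of $\mathbb{Q}^{J_q}$
of dimension at most $r$, such that each $E\in\cE$ is covered by at most
$h$ sets $\{q\}\times(u+W)$ formed from these pairs. Rank at most $-1$
means that all members are empty.
\end{definition}

The vectors $u$ may depend on $E$. In a system of dimension at most $d$,
every collection has rank at most $d$. A \emph{congruence} is an
equivalence relation preserved by translations.

\begin{lemma}\label{lem:large}
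Let $\sim$ be a congruence on configurations, and let $\cE$ have rank at
most $r$, with $r\geq0$. There is a number $h$ and, for each $E\in\cE$, a
set of at most $h$ classes, called \emph{large in $E$}, such that
\[ \{C\cap E\mid E\in\cE,\ C \text{ a class that is not large in } E\} \]
has rank at most $r-1$.
\end{lemma}

\begin{proof}
It suffices to prove the following for a congruence on $\N^J$ and a
subspace $W$ of $\mathbb{Q}^J$. There are a number $h$ and a finite set
$\cW$ of proper subspaces of $W$ such that, for every coset $\Pi$ of $W$
and all but at most $h$ classes $C$, the set $C\cap\Pi$ is covered by at
most $h$ cosets of members of $\cW$. We argue by induction on $|J|$. If
$W=\{0\}$, at most one class meets $\Pi$. This covers the case
$J=\emptyset$.

Let $W'$ be spanned by the vectors $\delta\in W$ such that
$u\sim u+\delta$ for some $u$. If $W'\neq W$, each set $C\cap\Pi$ lies in
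one coset of $W'$ and we are done. Otherwise choose a basis
$\delta_1,\dots,\delta_s$ of $W$ among these vectors. Since $\sim$ is a
congruence, there is $T$ such that $u\sim u+\delta_i$ for all $i$ whenever
all coordinates of $u$ are at least $T$. Call a point \emph{high} if all
its coordinates are at least $T'=T+\sum_i\|\delta_i\|_\infty$.

Two high points $u$ and $u'=u+\sum_in_i\delta_i$, with integers $n_i$, are
equivalent. Indeed, we can go from $u$ to $u'$ by steps $\pm\delta_i$
through points $u+\sum_ik_i\delta_i$, each of which satisfies
$\max_i|k_i-\theta n_i|\leq1$ for some $\theta\in[0,1]$. These points are
within distance $T'-T$ of the segment $[u,u']$, so their coordinates are
at least $T$. The group generated by the $\delta_i$ has finite index in
$W\cap\mathbb{Z}^J$. This index bounds the number of classes that contain
a high point of $\Pi$.

For any other class $C$, the set $C\cap\Pi$ is covered by the sets
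$\Pi_{j,t}=\{u\in\Pi\mid u(j)=t\}$, for $j\in J$ and integers $0\leq t<T'$.
If coordinate $j$ does not vanish on $W$, then $\Pi_{j,t}$ is a coset of
the proper subspace $\{u\in W\mid u(j)=0\}$. If it does vanish, then
$\Pi_{j,t}$ is empty or equal to $\Pi$. So it remains to treat the cosets
$\Pi$ contained in one of the finitely many hyperplanes $u(j)=t$. The
restriction of $\sim$ to such a hyperplane is a congruence on
$\N^{J\setminus\{j\}}$, and the induction hypothesis applies.\qed
\end{proof}

\subsection{Completion}

We adapt the ideal completion of~\cite{FG,BFM} so that it preserves rank
and changes the acceptance condition. Fix an additive system $S$ and a
sequence of words $(y_i)$. For a set $D$ of configurations, let
\[ L^\infty(D)=\{w\mid wy_i\in L(D)\text{ for infinitely many } i\}. \]

The \emph{completion} $\hat S$ of $S$ along $(y_i)$ has a state $(q,J)$,
with counter set $J$, for every state $q$ and $J\subseteq J_q$. A sequence
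$(q_n,u_n)$ of configurations of $S$ \emph{converges} to
$\hat c=((q,J),u)$ if $q_n=q$ and $u_n|_J=u$ for large $n$, and
$u_n(j)\to\infty$ for $j\in J_q\setminus J$. Every sequence has a
convergent subsequence. We write $\overline D$ for the set of limits of
sequences in $D$. The \emph{ideal} of $\hat c$ is
\[ I(\hat c)=\{(q,u')\mid u'|_J\leq u\}. \]
If $c_n\to\hat c$, then $c_n\in I(\hat c)$ for large $n$, and each element
of $I(\hat c)$ is below $c_n$ for large $n$.

There is a step $\hat c\step{a}\hat c'$ if the counter set of $\hat c'$ is
included in that of $\hat c$, and there are steps $c_n\step{a}c_n'$ with
$c_n\to\hat c$ and $c_n'\to\hat c'$. A configuration $\hat c$ is final if
$\eps\in L^\infty(I(\hat c))$. This defines an additive system of the same
dimension as $S$. Its languages are denoted by $\hat L$.

A set $G$ of configurations of $\hat S$ \emph{represents} $D$ if the ideals
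of its elements are included in $\dw D$ and finitely many of them cover
$\dw D$. In any system, a set $D$ is \emph{finitely dominated} if it has a
finite subset $D^0$ such that, for each $c\in D$, some $c^0\in D^0$
satisfies $L(c+e)\subseteq L(c^0+e)$ for all $e$.

\begin{lemma}\label{lem:completion}
The completion has the following properties.
\begin{enumerate}
\item The set $\overline D$ represents $D$.
\item If $G$ represents $D$, then $Gw$ represents $Dw$ for all $w$. Moreover
$\hat L(G)=L^\infty(D)$, and $G$ is finitely dominated.
\item If the sets $\Reach(D)$, $D\in\cD$, form a collection of rank at most
$r$, then so do the sets $\Reach(\overline D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Every downward closed set is a finite union of ideals~\cite{FG}. Let
$I(\hat c)$ be one of these ideals for $\dw D$. Take $c_n\in I(\hat c)$
converging to $\hat c$, and $c_n'\geq c_n$ in $D$. A subsequence of
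$(c_n')$ has a limit in $\overline D$ whose ideal contains $I(\hat c)$.
The ideals of all elements of $\overline D$ lie in $\dw D$.

2. Let $\hat c=((q,J),u)$. We show that $\{\hat c\}a$ represents
$I(\hat c)a$. By the definition of steps, the ideal of any successor lies
in $\dw(I(\hat c)a)$. By item~1, this set is a finite union of ideals
$I(\hat c')$, where $\hat c'=\lim c_n'$ for some steps $c_n\step{a}c_n'$
with $c_n\in I(\hat c)$. Choose $e_n$ equal to $n$ outside $J$, and such
that $c_n+e_n$ agrees with $u$ on $J$. Then $c_n+e_n\to\hat c$. A
subsequence of $(c_n'+e_n)$ has a limit, whose counter set is included in
$J$. This limit is a successor of $\hat c$, and its ideal contains
$I(\hat c')$, as required.

It follows that $Ga$ represents $Da$, and by induction that $Gw$
represents $Dw$. By the pigeonhole principle, $Gw$ contains a final
configuration if and only if $y_i\in L(Dw)$ for infinitely many $i$. Hence
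$\hat L(G)=L^\infty(D)$.

Ideals are directed. So for $\hat c\in G$, the ideal $I(\hat c)$ lies in
one of the finitely many ideals $I(\hat c^0)$ that cover $\dw D$. Then
$I(\hat c+e)\subseteq I(\hat c^0+e)$ for all $e$. Since a single
configuration represents its own ideal, we get
$\hat L(\hat c+e)\subseteq\hat L(\hat c^0+e)$.

3. Let $\hat c\in\overline D$ have counter set $J$, and let the steps
$c_n\step{a}c_n'$ witness $\hat c\step{a}\hat c'$. For large $n$ there is
$e_n$, vanishing on $J$, with $c_n+e_n\in D$. Then $c_n'+e_n\in Da$, and
this sequence still converges to $\hat c'$, whose counter set lies in $J$.
Thus $\overline Da\subseteq\overline{Da}$, and therefore
$\Reach(\overline D)\subseteq\overline{\Reach(D)}$. Finally, a limit with
state $(q,J)$ of points of $\{q\}\times(u+W)$ has its vector in
$u|_J+W|_J$, and $\dim W|_J\leq\dim W$.\qed
\end{proof}

\subsection{Tests and rays}

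Let $\cD$ be a steady, forward closed collection. For a word $y$, put
\[ [y]=\{D\in\cD\mid y\in L(D)\}. \]
Let $X=X(\cD)$ be the closure of $\{[y]\mid y\in A^*\}$ in the product
space $\{0,1\}^{\cD}$. Its elements are called \emph{tests}. They are
$\sqsubseteq$-upward closed subsets of $\cD$. Up to equivalence for
$\sqsubseteq$, the collection $\cD$ is countable, and by (W1) each test is
generated by finitely many elements. Hence $X$ is a \emph{countable
compact metrizable} space.

Words act continuously on $X$ by $w\gamma=\{D\mid Dw\in\gamma\}$. We have
$w[y]=[wy]$ and $(ww')\gamma=w(w'\gamma)$. For a test $\gamma$, put
\[ L_\gamma(D)=\{w\mid D\in w\gamma\}. \]
If $\gamma=\lim[y_i]$, then $L_\gamma(D)$ is the pointwise limit of the
languages $L(D)y_i^{-1}$, so it equals $L^\infty(D)$ for this sequence. By
Lemma~\ref{lem:closure}, the set of all $L_\gamma(D)$, with $\gamma\in X$
and $D\in\cD$, is steady. This gives the following stability property.

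\begin{lemma}\label{lem:stable}
Let $R$ be regular, and let $\Gamma,\Delta$ be tests with $z\Gamma=\Delta$
for all $z\in R$. For every neighbourhood $U'$ of $\Delta$, there is a
neighbourhood $U$ of $\Gamma$ such that $zU\subseteq U'$ for all $z\in R$.
\end{lemma}

\begin{proof}
We may assume that $U'$ consists of the tests that agree with $\Delta$ on
$D_1,\dots,D_k$. Let $b$ be the bound of (S1) for $R$ and the languages
$L_\gamma(D)$. Let $U$ be the set of tests $\gamma\supseteq\Gamma$ such
that $z\gamma\in U'$ for all $z\in R$ with $|z|\leq b$. It is a
neighbourhood of $\Gamma$, because $\Gamma$ is finitely generated.

Let $\gamma\in U$ and $z\in R$. Then $z\gamma\supseteq z\Gamma=\Delta$.
Conversely, if $D_i\in z\gamma$, then (S1) for $L_\gamma(D_i)$ gives
$z'\in R$ with $|z'|\leq b$ and $D_i\in z'\gamma$. Hence $D_i\in\Delta$.\qed
\end{proof}

\begin{definition}[Ray]
A \emph{ray} is a sequence $(\gamma_n,a_n)_{n\geq0}$ in $X\times A$ such
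that $\gamma_{n+1}=a_n\gamma_n$ and the $\gamma_n$ are pairwise distinct.
Its \emph{limit set} is the set of its accumulation points in $X\times A$.
\end{definition}

By compactness, the limit set is closed and nonempty, and each of its
neighbourhoods contains a tail of the ray.

A set $\Xi\subseteq X\times A$ defines an automaton, possibly infinite,
with a transition $a\gamma\step{a}\gamma$ for each $(\gamma,a)\in\Xi$. Let
$R_\Xi(\Delta,\Gamma)$ be the set of labels of its paths from $\Delta$ to
$\Gamma$. Every such label $z$ satisfies $z\Gamma=\Delta$. The
\emph{$\Xi$-orbit} of $\Gamma$ is the set of tests $\Delta$ with
$R_\Xi(\Delta,\Gamma)\neq\emptyset$. If the orbit is finite, then these
languages are regular. If it is infinite, then $\Xi$ contains a ray, by
K\"onig's lemma.

\begin{lemma}\label{lem:capture}
Let $\Xi$ be closed, and let $\Gamma$ have a finite $\Xi$-orbit. Then $\Xi$
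has a neighbourhood $\cU$ with the following property: if a ray
$(\gamma_n,a_n)$ lies in $\cU$ and $(\gamma_n)$ accumulates at $\Gamma$,
then the limit set of the ray is finite.
\end{lemma}

\begin{proof}
For each $\Delta$ in the orbit, choose a closed neighbourhood $U_\Delta$
such that $U_\Delta\times\{a\}$ is disjoint from $\Xi$ whenever
$(\Delta,a)\notin\Xi$. Let $\cU$ be the complement of the union of these
sets $U_\Delta\times\{a\}$, taken over the pairs $(\Delta,a)\notin\Xi$.

Consider a ray as in the statement, and arbitrary neighbourhoods
$U'_\Delta\subseteq U_\Delta$. By Lemma~\ref{lem:stable} there is $n$ such
that $z\gamma_n\in U'_\Delta$ for all $\Delta$ and all
$z\in R_\Xi(\Delta,\Gamma)$. We claim that each word
$z_k=a_{n+k-1}\cdots a_n$ belongs to some $R_\Xi(\Delta,\Gamma)$. This is
clear for $z_0=\eps$. If it holds for $z_k$, then
$\gamma_{n+k}=z_k\gamma_n\in U'_\Delta$. As the ray lies in $\cU$, we get
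$(\Delta,a_{n+k})\in\Xi$, which proves the claim for $z_{k+1}$.

A tail of $(\gamma_n)$ thus lies in the union of the $U'_\Delta$. These
neighbourhoods were arbitrarily small, so all accumulation points of
$(\gamma_n)$ belong to the orbit.\qed
\end{proof}

\begin{proposition}\label{prop:ray}
If $\{L(D)\mid D\in\cD\}$ is infinite, then $X(\cD)$ has a ray with a
finite limit set.
\end{proposition}

\begin{proof}
The language $L(D)$ is determined by the tests $[y]$ that contain $D$. So
there are infinitely many tests $[y]=y[\eps]$, and a ray exists by
K\"onig's lemma.

Call a nonempty closed set $\Xi\subseteq X\times A$ \emph{traced} if every
neighbourhood of $\Xi$ contains a ray whose limit set includes $\Xi$. The
limit set of a ray is traced. The intersection of a chain of traced sets
is traced: by compactness it is nonempty, and each of its open
neighbourhoods contains a member of the chain. By Zorn's lemma, there is a
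minimal traced set $\Xi$.

Suppose that $\Xi$ contains a ray. Its limit set equals $\Xi$ by
minimality. As the terms of the ray are distinct points of $\Xi$, no point
of $\Xi$ is isolated. By Baire's theorem, this is impossible in a nonempty
countable compact metrizable space.

So $\Xi$ contains no ray, and all $\Xi$-orbits are finite. Take
$(\Gamma,a)\in\Xi$, and take $\cU$ from Lemma~\ref{lem:capture}. Since
$\Xi$ is traced, $\cU$ contains a ray that accumulates at $(\Gamma,a)$.
Its limit set is finite.\qed
\end{proof}

\section{Regularity of steady net languages}\label{sec:regular}

We prove Theorem~\ref{th:finite} in the following form, for $d\geq0$ and
$-1\leq r\leq d$.
\begin{quote}
$P(d,r)$: Let $\cD$ be a steady collection in an additive system $S$ of
dimension at most $d$. If $\{\Reach(D)\mid D\in\cD\}$ has rank at most
$r$, then $\{L(D)\mid D\in\cD\}$ is finite.
\end{quote}
For $r=d$ the condition on the rank always holds. The statement is clear
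for $d=0$, where there are finitely many configurations, and for $r=-1$.
We proceed by lexicographic induction. Let $d\geq1$ and $r\geq0$, assume
$P(d-1,d-1)$ and $P(d,r-1)$, and suppose that $(S,\cD)$ is a
counterexample to $P(d,r)$. Adding all sets $Dw$ preserves the hypotheses,
so we assume that $\cD$ is forward closed.

We first use $P(d-1,d-1)$ to define a level for the members of $\cD$, which
varies slowly under the words of a regular monoid $R$. We then use
$P(d,r-1)$ to find one word $v\in R$ whose iteration violates (S2).

\subsection{A ray of words}

\begin{lemma}\label{lem:normal}
The counterexample can be chosen such that, in addition, every $D\in\cD$ is
finitely dominated, and $X(\cD)$ has a ray $([s_n],a_n)$ with a finite
limit set, where $s_n=a_{n-1}\cdots a_0$.
\end{lemma}

\begin{proof}
Take a ray $(\gamma_n,a_n)$ from Proposition~\ref{prop:ray}, and write
$\gamma_0=\lim[y_i]$. In the completion of $S$ along $(y_i)$, consider the
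forward closed collection $\cD'=\{\overline Dw\mid D\in\cD,\ w\in A^*\}$.
By Lemma~\ref{lem:completion}, its members are finitely dominated, their
reachability sets form a collection of rank at most $r$, and
$\hat L(\overline Dw)=L_{\gamma_0}(Dw)$. In particular $\cD'$ is steady.
Moreover,
\[ s_n\in\hat L(\overline Dw)\iff Dw\in s_n\gamma_0=\gamma_n . \]
So the sequence $([s_n])$ in $X(\cD')$ and the sequence $(\gamma_n)$ in
$X(\cD)$ have the same coordinates, up to repetition. Hence $([s_n],a_n)$
is a ray with a finite limit set. As the tests $[s_n]$ are distinct,
$\cD'$ has infinitely many languages.\qed
\end{proof}

We fix such a counterexample, and write $\Omega_0$ for the limit set of its
ray. We need convergence along the ray to be uniform over $\cD$. To obtain
this, let $\cK$ be the collection of all unions of members of $\cD$. It is
forward closed, and steady by Lemma~\ref{lem:closure}. From now on tests
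are taken in $X(\cK)$, where $([s_n],a_n)$ is again a ray. Let $\Omega$ be
its limit set.

\begin{lemma}\label{lem:unions}
The set $\Omega$ is finite.
\end{lemma}

\begin{proof}
The restriction $\rho:X(\cK)\to X(\cD)$ is continuous, commutes with the
action of words, and maps $\Omega$ into $\Omega_0$. Let
$\Gamma=\lim[s_{n_i}]$ be an accumulation point of $([s_n])$. By
Lemma~\ref{lem:capture}, applied to a tail of the ray, it suffices to show
that the $\Omega$-orbit of $\Gamma$ is finite. Each element of this orbit
has the form $z\Gamma$ with $z\in R_{\Omega_0}(\Delta,\rho(\Gamma))$, for
one of finitely many $\Delta$. Fix $\Delta$, and call this regular language
$K$. We show that $\{z\Gamma\mid z\in K\}$ is finite. Note that
$\rho(z\Gamma)=\Delta$ for all $z\in K$.

Let $Z\in\cK$. If $Z$ includes some $D\in\Delta$, then $Z\in z\Gamma$ for
all $z\in K$. Suppose now that it includes none. In the completion $\hat S$
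along $(s_{n_i})$, let $G$ be a finite set representing $Z$, so that
$L_\Gamma(Z)=\hat L(G)$. Let $G^-$ consist of the elements of $G$ with
fewer than $d$ counters. We claim that
\begin{equation}\label{eq:lower}
L_\Gamma(Z)\cap K=\hat L(G^-)\cap K .
\end{equation}
Indeed, an element $\hat c\in G$ with $d$ counters has kept all the
counters of its state in $S$. Its ideal is then the downward closure of
one configuration, and lies in $\dw D$ for some $D\in\cD$ with
$D\subseteq Z$. A word $z\in\hat L(\hat c)\cap K$ would give
$D\in\rho(z\Gamma)=\Delta$, which we have excluded.

As $Z$ varies, the left sides of~\eqref{eq:lower} form a steady set, by
Lemma~\ref{lem:closure}. The right sides are languages of one additive
system of dimension at most $d-1$. This system is the product of an
automaton for $K$ with the part of $\hat S$ that has fewer than $d$
counters, which is closed under steps. By $P(d-1,d-1)$, there are finitely
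many such languages. For $z\in K$, the test $z\Gamma$ is determined by
which of them contain $z$.\qed
\end{proof}

\subsection{Levels}

Since $\Omega$ is finite, there are $(\Gamma_n,a_n)\in\Omega$, for large
$n$, such that the distance between $[s_n]$ and $\Gamma_n$ tends to $0$. By
continuity and finiteness, $\Gamma_{n+1}=a_n\Gamma_n$ for large $n$. Fix a
test $\Gamma$ that occurs infinitely often among the $\Gamma_n$, and put
\[ R=R_\Omega(\Gamma,\Gamma). \]
This is a regular submonoid of $A^*$, and $z\Gamma=\Gamma$ for $z\in R$. By
(W2), the words $s_n$ with $n$ large and $\Gamma_n=\Gamma$ have a
subsequence $t_0,t_1,\dots$ such that
\[ [t_0]\supsetneq[t_1]\supsetneq\cdots,\qquad
\bigcap_k[t_k]=\Gamma,\qquad t_{k'}\in Rt_k\ \text{ for } k'\geq k. \]

The \emph{level} $\ell(D)\in\N\cup\{\infty\}$ of $D\in\cD$ is the number of
indices $k$ with $t_k\in L(D)$. Thus $t_k\in L(D)$ if and only if
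$k<\ell(D)$. The tests $[t_k]$ already differ on $\cD$, so arbitrarily
large finite levels occur. The level of $D$ is finite if and only if
$D\notin\Gamma$. In that case the level of $Dw$ is finite for all $w\in R$.

We also define the \emph{future} of $D$ by
\[ \Phi(D)=\{y\in A^*\mid Ry\cap L(D)\neq\emptyset\}. \]
Since $R$ is a monoid, we have $L(D)\subseteq\Phi(D)$, and for $w\in R$:
\begin{equation}\label{eq:future}
\Phi(Dw)\subseteq\Phi(D),\qquad wy\in\Phi(D)\ \Rightarrow\ y\in\Phi(D).
\end{equation}

\begin{lemma}\label{lem:levels}
The following statements hold, where $D$ ranges over $\cD$.
\begin{enumerate}
\item For every $n$ there is $k$ such that $\ell(D)\leq n$ implies
$\Phi(D)\cap Rt_k=\emptyset$.
\item For every $u\in R$ and $k$ there is $n\geq1$ such that
$\ell(D)\geq n$ implies $ut_k\in L(D)$.
\item If $\ell(D)<\infty$, then $\ell(Dw)=0$ for some $w\in R$.
\item For every $n\geq1$ there is $n'\geq n$ such that, if
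$n'\leq\ell(D)<\infty$, then $n\leq\ell(Dw)<n'$ for some $w\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s,s'$ be words with $s\Gamma=s'\Gamma$. We first show that for every
$n\geq1$ there is $k$ such that, for all $D\in\cD$,
\begin{equation}\label{eq:uniform}
\ell(Ds)\geq k\ \Rightarrow\ \ell(Ds')\geq n .
\end{equation}
Otherwise, let $Z\in\cK$ be the union of counterexamples for all $k$. Then
$Zs\in\Gamma$ and $Zs'\notin[t_{n-1}]$, which contradicts
$s\Gamma=s'\Gamma$.

1. If $\Phi(D)$ meets $Rt_k$, then $t_k\in\Phi(D)$ by~\eqref{eq:future}. By
(S1), $\ell(Dz)>k$ for some $z\in R$ whose length is bounded independently
of $D$ and $k$. Apply~\eqref{eq:uniform} to these finitely many pairs
$(z,\eps)$. For $k$ large enough, it gives $\ell(D)>n$.

2. Apply~\eqref{eq:uniform} to the pair $(\eps,u)$, to obtain
$\ell(Du)\geq k+1$.

3. Write $t_{\ell(D)}=wt_0$ with $w\in R$. Then $t_0\notin L(Dw)$.

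4. For each $\Delta$ in the $\Omega$-orbit of $\Gamma$, fix
$z_\Delta\in R_\Omega(\Delta,\Gamma)$, with $z_\Gamma=\eps$. For each
transition $\Delta\step{a}\Delta'$ within this orbit we have
$z_\Delta\Gamma=az_{\Delta'}\Gamma$. By~\eqref{eq:uniform}, there is
$n'\geq n$ such that $\ell(D'z_\Delta)\geq n'$ implies
$\ell(D'az_{\Delta'})\geq n$, for all these transitions and all
$D'\in\cD$.

Let $n'\leq\ell(D)<\infty$. Let $b_1\cdots b_m\in R$ be the word given by
item~3, read along a path $\Gamma=\Delta_0,\dots,\Delta_m=\Gamma$. The
words $w_i=b_1\cdots b_iz_{\Delta_i}$ belong to $R$, with
$\ell(Dw_0)\geq n'$ and $\ell(Dw_m)=0$. The first index $i$ such that
$\ell(Dw_i)<n'$ satisfies $\ell(Dw_i)\geq n$.\qed
\end{proof}

\subsection{Critical pairs}

We now isolate the runs that lose none of their future. For well chosen
sets $D$, the existence of such a run can be read off the language $L(D)$,
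so that steadiness carries over to these runs.

Consider the product of $S$ with the finite automaton of $\Omega$. For a
configuration $(c,\Delta)$ of the product, put
\[ \Phi(c,\Delta)=\{y\mid R_\Omega(\Delta,\Gamma)\,y\cap L(c)\neq\emptyset\}. \]
We identify $c$ with $(c,\Gamma)$, so that $\Phi(D)=\bigcup_{c\in D}\Phi(c)$.
Define a quasi-order by
\[ (c,\Delta)\preceq(c',\Delta')\iff
\Phi(c+e,\Delta)\subseteq\Phi(c'+e,\Delta')\ \text{ for all } e . \]
It is preserved by translations, so the associated equivalence $\sim$ is a
congruence. Equivalent configurations have the same future, and $c\leq c'$
implies $c\preceq c'$. Every step $(c,\Delta)\step{a}(c',\Delta')$ of the
product satisfies $(c',\Delta')\preceq(c,\Delta)$, because
$c+e\step{a}c'+e$ and
$aR_\Omega(\Delta',\Gamma)\subseteq R_\Omega(\Delta,\Gamma)$.

Let $S^\circ$ be the product restricted to the steps between equivalent
configurations, with all configurations $(c,\Gamma)$ final. It is an
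additive system of dimension at most $d$. Its languages are denoted by
$L^\circ$.

For $D\in\cD$, let $\Dw D$ be the set of configurations $c$ of $S$ such
that $c\preceq c'$ for some $c'\in D$. This set is downward closed for
$\leq$, and $\Dw(Dw)\subseteq\Dw D$ for $w\in R$. Let $k_0$ be given by
Lemma~\ref{lem:levels}(1) for $n=0$, and put $Y=Rt_{k_0}$.

\begin{definition}[Critical pair]
Let $D\in\cD$ have finite level, and let $y\in Y\cap\Phi(D)$. Put
\[ M(D,y)=\{w\in R\mid y\in\Phi(Dw)\}. \]
The pair $(D,y)$ is \emph{critical} if $\Dw(Dw)=\Dw D$ for all
$w\in M(D,y)$.
\end{definition}

For any $D$ and $y$ as in the definition, some pair $(Dw,y)$ with $w\in R$
is critical: it suffices to choose $w\in M(D,y)$ with $\Dw(Dw)$ minimal.

\begin{lemma}\label{lem:critical}
For every critical pair $(D,y)$, there is a class $C=C(D,y)$ of $\sim$ that
meets $D$, whose elements have $y$ in their future, and such that
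$M(D,y)=L^\circ(D\cap C)$.
\end{lemma}

\begin{proof}
As $D$ is finitely dominated, each of its elements lies below a
$\preceq$-maximal element of $D$. Choose a maximal $c\in D$ with
$y\in\Phi(c)$, and let $C$ be its class. If $w\in L^\circ(D\cap C)$, then
$w\in R$ and $Dw$ meets $C$, so $w\in M(D,y)$.

Conversely, let $w\in M(D,y)$. Then $c\in\Dw D=\Dw(Dw)$, so there is a run
with label $w$ from some $c'\in D$ to some $c''\succeq c$. Pair this run
with a path from $\Gamma$ to $\Gamma$ with label $w$. The resulting run of
the product is decreasing for $\preceq$, hence $c'\succeq c''\succeq c$.
Maximality of $c$ gives $c'\sim c$. The whole run therefore stays in $C$,
and $w\in L^\circ(D\cap C)$.\qed
\end{proof}

\subsection{End of the proof}

For $D^*\in\cD$, let $E(D^*)$ be the set of configurations $(c,\Delta)$ of
the product with $c\in\Reach(D^*)$. These sets form a collection of rank
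at most $r$. Apply Lemma~\ref{lem:large} to this collection and $\sim$, and
let $h$ be the resulting bound. Call a critical pair $(D,y)$ \emph{thin} if
there is $D^*\in\cD$ such that $D\subseteq\Reach(D^*)$ and $C(D,y)$ is not
large in $E(D^*)$. Let
\[ \cM=\{w^{-1}M(D,y)\mid (D,y)\text{ thin},\ w\in R\}. \]

\begin{lemma}\label{lem:killer}
Some word $v\in R$ belongs to no member of $\cM$.
\end{lemma}

\begin{proof}
We have $M(D,y)=R\cap\bigcup_{z\in R}L(D)(zy)^{-1}$, so $\cM$ is steady by
Lemma~\ref{lem:closure}. By Lemma~\ref{lem:critical}, its members are the
languages in $S^\circ$ of the sets reached from $D\cap C(D,y)$ by reading
$w$. All configurations reachable from these sets lie in
$C(D,y)\cap E(D^*)$. For thin pairs, the latter sets form a collection of
rank at most $r-1$. By $P(d,r-1)$, the set $\cM$ is finite, say
$\cM=\{M_1,\dots,M_m\}$.

Every $M\in\cM$ misses some word of $R$, by Lemma~\ref{lem:levels}(3) and
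the choice of $Y$. If $M$ misses $w\in R$, then it misses all words of
$wR$, by~\eqref{eq:future}. Moreover $w^{-1}M\in\cM$ for $w\in R$. Starting
from $v_0=\eps$, we can thus choose $w_i\in R\setminus v_{i-1}^{-1}M_i$ and
put $v_i=v_{i-1}w_i$. The word $v=v_m$ is as required.\qed
\end{proof}

\begin{lemma}\label{lem:thin}
For every $u\in R$ there is a thin pair of the form $(D,ut_k)$.
\end{lemma}

\begin{proof}
Starting from $k_0$, choose successively for $i=0,\dots,h$:
\begin{itemize}
\item $n_i$ by Lemma~\ref{lem:levels}(2), for $u$ and $k_i$,
\item $n_i'$ by Lemma~\ref{lem:levels}(4), for $n_i$,
\item $k_{i+1}\geq k_i$ by Lemma~\ref{lem:levels}(1), for $n_i'$.
\end{itemize}
The last choice is possible because the sets $Rt_k$ decrease with $k$. Put
$y_i=ut_{k_i}\in Y$. Take $D^*\in\cD$ whose level is finite and at least
every $n_i'$. For each $i$ there is $w_i\in R$ with
$n_i\leq\ell(D^*w_i)<n_i'$. Then $\Phi(D^*w_i)$ contains $y_i$. It contains
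no $y_j$ with $j>i$, since $y_j\in Rt_{k_{i+1}}$.

Choose $w_i'\in R$ such that $(D^*w_iw_i',y_i)$ is critical, and let $C_i$
be its class. By Lemma~\ref{lem:critical} and~\eqref{eq:future}, the common
future of the elements of $C_i$ contains $y_i$ and no $y_j$ with $j>i$. The
$h+1$ classes $C_0,\dots,C_h$ are therefore distinct, and one of them is
not large in $E(D^*)$.\qed
\end{proof}

We can now reach a contradiction. Take $v$ from Lemma~\ref{lem:killer},
and let $b$ be the bound of (S2) for $v$ and the languages of $\cD$.
Lemma~\ref{lem:thin} gives a thin pair $(D,y)$ with $y=v^bt_k$. Since
$y\in\Phi(D)$, we have $zv^bt_k\in L(D)$ for some $z\in R$. By (S2), there
is $i\geq1$ such that
\[ zv^iy=zv^{b+i}t_k\in L(D). \]
Hence $zv^i\in M(D,y)$. So $v$ belongs to $(zv^{i-1})^{-1}M(D,y)$, which is
a member of $\cM$. This contradicts the choice of $v$. We have proved
$P(d,r)$, and with it Theorems~\ref{th:finite} and~\ref{th:regular}.\qed

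\section{Related works}\label{sec:relw}

BSPs are decidable for finite systems and undecidable for pushdown
systems~\cite{DHRS}. Hofman, Mayr and Totzke~\cite{HMT} proved that trace
inclusion is undecidable for one-counter nets. D'Souza and
Raghavendra~\cite{DR} reduced inclusion to trace-based security properties
for classes with suitable closure properties, and derived undecidability
for one-counter nets and Basic Parallel Processes. Opacity is undecidable
for labelled nets~\cite{BKMR,TLSG}. These results establish that certain
classes are too large. Theorem~\ref{th:dichotomy} shows that the rational
images of any one non-regular net language already form such a class.

On the positive side, non-interference and selective declassification are
decidable for nets with distinct labels~\cite{BDG,BD}, and inclusion is
decidable for nets of bounded ambiguity~\cite{CH}. There is no conflict
with Corollary~\ref{cor:classes}, because rational observation does not
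preserve these restrictions.

The closest result in spirit is due to Zetzsche, Kuske and
Lohrey~\cite{ZKL}: from any non-regular language, rational transductions
and Boolean operations generate the whole arithmetical hierarchy. An
analogue for infinite words is given in~\cite{BKSZ}. These constructions
rely on nested complementations, which RIFPs do not provide. For net
languages, we obtain undecidability from a single inclusion between two
rational images.

Valk and Vidal-Naquet~\cite{VV} characterized regularity for nets with
distinct labels, where a word determines its run. For arbitrary languages,
regularity is characterized by block pumping of the language together with
its complement~\cite{EPR}. Conditions (S1) and (S2) only lead from words of
the language to other words of the language. We know of no earlier
characterization of this kind for nondeterministic labelled nets.

Several ingredients of our proofs come from earlier work.
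Proposition~\ref{prop:incl} follows the reduction from weighted automata
in~\cite{HMT}, and is close to Ibarra's theorem on transducers with a unary
alphabet~\cite{Ibarra}. The completion adapts~\cite{FG,BFM}.
Lemma~\ref{lem:large} is an elementary fact in the line of the structure
theory of commutative congruences~\cite{ES}. The dimension of a vector
space is used as a termination measure for vector addition systems by
Leroux and Schmitz~\cite{LS}. The proof of Proposition~\ref{prop:ray} is
modelled on the classical construction of minimal sets in topological
dynamics.

\section{Conclusion}\label{sec:conc}

We have shown that a Petri net trace or coverability language has
decidable RIFPs exactly when it is regular, and exactly when it is steady.
Among these languages, the criterion of B\'erard and Mullins applies to no
family beyond the regular one. For classes of nets effectively closed
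under rational observation, restricting attention to a single BSP or to
opacity does not help. Procedures for non-regular nets must therefore
restrict the labelling or the observers.

Section~\ref{sec:undec} applies to every language that is not steady. The
regularity theorem, in contrast, uses both the upward closure of the final
set and the invariance of steps under translation. It does not cover nets
that accept by reaching an exact marking, nets with resets, or pushdown
systems. We have not determined whether the dichotomy holds for these
models.

\end{document}
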